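\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bh}{\mathbf h}
\newcommand{\bp}{\mathbf p}
\newcommand{\bo}{\mathbf o}
\newcommand{\bW}{\mathbf W}
\newcommand{\bI}{\mathbf I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ICTM}{\texttt{IC-TM}}
\newcommand{\ICQA}{\texttt{IC-QA}}

\title{How Deep Must a Transformer Be for Contextual Generalization?\\ Two Layers and One Head Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the depth that an attention-only transformer needs for in-context template matching, the contextual generalization task of Chen and Zou (2024). For templates of length $l$, they solved the task with three ReLU attention layers and $2l$ heads, and conjectured that two layers cannot solve it. We disprove the conjecture. Two layers with one head each and no padding coordinates solve every instance, which is optimal in depth, heads and width at once. The same architecture works with softmax attention, and one extra head accommodates a causal mask. For linear attention the conjecture is true: the minimum depth is exactly three. Finally, a single softmax layer needs $\Omega(n/\log n)$ heads on inputs of length $n$, at any width and precision, provided that the templates are not too short. For in-context question answering with $k$ examples, it needs between $\Omega(k/\log k)$ and $2k$ heads. This answers a second question of Chen and Zou up to a logarithmic factor.
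\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} can recognize an abstract pattern in a string, and they can retrieve an answer from examples in their prompt. Many tasks call for both abilities. Given the prompt
\[
\texttt{aab}\to\texttt{1}\qquad \texttt{cdc}\to\texttt{2}\qquad \texttt{efe}\to
\]
a model should answer \texttt{2}, although no letter of the query occurs in the examples.

\citet{chenzou} formalized this problem as \emph{in-context template matching} and placed it at the top of a hierarchy of four tasks. In their model, memorization takes one attention layer, while retrieval and template recognition take exactly two layers each. For the combined task, their Theorem 5.6 uses three layers, which parse, copy and match in turn. Their two-layer models failed to learn the task, and they conjectured that three layers are necessary. They also asked whether their one-layer impossibility result for retrieval extends to softmax attention with several heads.

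We address both questions. Below, $l$ is the template length, $k$ the number of examples, $n$ the input length and $d$ the token dimension. Our contributions are the following.

\begin{itemize}
\item We solve in-context template matching, in the model of \citet{chenzou}, with \textbf{two layers, one head per layer and width $d+n$}. None of these three quantities can be reduced. With a second head in the last layer, polynomially bounded weights give a constant margin.

\item We prove the same single-head result for softmax attention. With one more head it holds under a causal mask, where the words of an example can see neither their own answer nor the query.

\item We prove lower bounds that hold at every width and precision. Linear attention needs exactly three layers. One softmax layer needs a nearly linear number of heads, and for retrieval this bound is tight up to a logarithm.
\end{itemize}

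\begin{table}[h]
\centering\small
\caption{Transformers that solve in-context template matching.}
\begin{tabular}{llccc}
\toprule
Result & Attention & Layers & Heads by layer & Width\\
\midrule
\citet{chenzou} & ReLU & 3 & $1,\,1,\,2l$ & $d+n+l+2$\\
Theorem~\ref{thm:main} & ReLU & 2 & $1,\,1$ & $d+n$\\
Theorem~\ref{thm:poly} & ReLU, polynomial weights & 2 & $1,\,2$ & $d+n$\\
Theorem~\ref{thm:soft} & softmax & 2 & $1,\,1$ & $d+n$\\
Theorem~\ref{thm:soft} & causal softmax & 2 & $1,\,2$ & $d+n$\\
Theorem~\ref{thm:linear} & linear & 3 (necessary) & $1,\,(k+1)l,\,1$ & $d+2n+l^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Depth in In-context Tasks.} The closest work is \citet{chenzou}, whose template tasks build on \citet{boix}. We know of no earlier improvement of their three-layer construction. We borrow three of their devices: prescribing and masking attention through positional encodings, describing a template by its equality matrix, and encoding a row of that matrix with geometric weights. A reduction from three layers to two is known for a different task. \citet{nrajaraman} represent conditional $k$-grams with three single-head layers, and \citet{ekbote} do so with two. Those constructions compare strings literally and use MLPs and layer normalization. Here strings are compared up to a renaming of the alphabet, and only attention is available.

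\noindent\textbf{Limitations of One Layer.} \citet{sanford} show that a one-layer induction head requires the product of heads, width and precision to be $\Omega(n)$. \citet{strassen} remove the dependence on precision through a split VC dimension, and bound the maximum of heads, width and MLP size. Bounds on heads alone are known for parity, multi-hop induction and generic Boolean functions, and in terms of threshold degree \citep{hsu,rrajaraman,viswanathan}. Our softmax lower bound combines the splitting idea of \citet{strassen} with the scalar reduction and sign-pattern count used by \citet{rrajaraman}. What we add there are the hard instances and the nearly matching construction.

\noindent\textbf{Mechanisms in Trained Models.} Induction heads were studied empirically by \citet{olsson}. For abstract rules, \citet{yang} and \citet{wessel} find circuits with three stages: abstraction, induction and retrieval. Our results concern which circuits exist, and make no claim about which ones training selects.

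\section{Preliminaries}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{0,z\}$, and $\delta_{ij}$ is the Kronecker delta. The vocabulary is the disjoint union of a set $\cX$ of $N$ \emph{words}, a \emph{response sign} $r$, and a finite set $\cA$ of \emph{answers}. Its size is $d=N+1+|\cA|$.

\subsection{Attention-only Transformers}

We use the model of \citet{chenzou}, with one-hot tokens as in their construction. If position $t$ holds the token $x_t$, its initial state is $\bh_t^{(0)}=(\mathbf x_t;\bp_t;\mathbf 0)\in\mathbb R^{d'}$. Here $\mathbf x_t\in\mathbb R^d$ and $\bp_t\in\mathbb R^n$ are the one-hot encodings of the token and the position. In particular, the \emph{width} $d'$ is at least $d+n$. A layer with $m$ heads performs the update
\begin{equation}\label{eq:layer}
\bh_t\ \longleftarrow\ \bh_t+\frac1m\sum_{i=1}^m\sum_{s}\sigma\big(\bh_s^\top\bW_{QK_i}\bh_t\big)\,\bW_{V_i}\bh_s ,
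\end{equation}
where $\bW_{QK_i}$ and $\bW_{V_i}$ are arbitrary $d'\times d'$ matrices. We call $\bh_s^\top\bW_{QK_i}\bh_t$ the \emph{score} of source $s$ for target $t$.

Equation \eqref{eq:layer} defines \emph{ReLU attention}. \emph{Linear attention} replaces $\sigma$ by the identity, and \emph{softmax attention} replaces it by a softmax over $s$. A \emph{causal mask} keeps only the sources $s\le t$. Attention is unmasked unless stated otherwise.

\noindent\textbf{Classifier Layer.} Let $\star$ be the last position. After $L$ layers, the logits are $\bo=\bW_O\bh_\star^{(L)}\in\mathbb R^{\cA}$. A transformer \emph{solves} a task if, on every input, the correct answer has a strictly larger logit than every other answer. The smallest such gap is the \emph{margin}.

\section{Contextual Generalization and Reasoning Tasks}

\subsection{Contextual Generalization: In-context Template Matching}

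Two strings follow the same template when an injective renaming of words turns one into the other. Equivalently, they have the same equality matrix.

\begin{definition}
The \emph{equality matrix} of $X\in\cX^l$ is the matrix $\Pi\in\{0,1\}^{l\times l}$ with $\Pi_{ij}=1$ exactly when $X_i=X_j$. It describes a partition of $[l]$, whose parts we call \emph{classes}.
\end{definition}

Fix $k,l\ge2$ and put $q=k+1$. An input of the task \ICTM{} is a sequence
\[
X^1,\ r,\ a_1,\ \ \dots,\ \ X^k,\ r,\ a_k,\ \ X^{q},\ r
\]
of length $n=k(l+2)+l+1$. The \emph{context blocks} $X^1,\dots,X^k\in\cX^l$ have distinct equality matrices $\Pi^1,\dots,\Pi^k$, and the answers $a_1,\dots,a_k$ are distinct. The equality matrix $R=\Pi^q$ of the \emph{query} $X^q\in\cX^l$ equals $\Pi^c$ for some $c\in[k]$. The correct answer is $a_c$.

The dataset consists of all such inputs, and we assume that it is nonempty. Different blocks may share words, as in the examples of \citet{chenzou}.

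We write $(b,i)$ for the position of the $i$-th word of $X^b$, $\rho_b$ for the position of the response sign after $X^b$, and $\alpha_b$ for the position of $a_b$. Thus $\star=\rho_q$.

\subsection{Reasoning: In-context Question Answering}

The task \ICQA{} has the same layout, but each block is a single word. The $k$ context words are distinct, and so are the $k$ answers. The query repeats the word $X^c$, and the correct answer is $a_c$.

\section{Main Results}

We begin with the model in which the conjecture was posed, and then vary the attention mechanism. All proofs are in the appendix.

\subsection{Two Single-Head Layers Perform Contextual Generalization}\label{sec:relu}

\begin{theorem}\label{thm:main}
For all $k,l\ge2$ and all alphabet sizes, \ICTM{} is solved by a ReLU transformer with two layers, one head per layer and width $d'=d+n$. Its weights are dyadic rationals with $O(l+\log n)$ bits, and its margin is at least $16^{-l}/3$. No one-layer ReLU transformer solves \ICTM{}, whatever its width and number of heads.
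\end{theorem}

The failure of one layer was already observed by \citet{chenzou}. We include a proof that covers all $k$ and $l$.

The construction never gathers a parsed template at one position. In the first layer, position $(b,i)$ obtains the $i$-th row of $\Pi^b$, the $i$-th query word and the answer $a_b$. The last position obtains a weighted histogram of the words. The inner product of the $i$-th query word with the query's part of this histogram encodes the $i$-th row of $R$. The query is therefore \textbf{parsed inside the score} of the second layer, and each word of block $b$ charges its own penalty to $a_b$.

The difficulty with a single head is that a ReLU detects a discrepancy of only one sign. We recover the other sign from the symmetry of $\Pi^b$. For $j<i$, the entry $\Pi^b_{ij}$ is visible in both row $i$ and row $j$. Row $i$ uses it in a one-sided test $\sigma(D)$, and row $j$ supplies its share of the linear correction in $\sigma(D)-D/2=|D|/2$.

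This construction uses geometric weights. One more head removes the need for them.

\begin{theorem}\label{thm:poly}
Let $K=4(l+1)^4N$. Then \ICTM{} is solved with margin at least $1/3$ by a two-layer ReLU transformer of width $d+n$, with one head in the first layer and two in the second. Every weight is an integer multiple of $K^{-2}$ of absolute value at most $K^2$.
\end{theorem}

Here the query supplies its own test vector. We assign integers to words so that the vector $v$ of the query's values satisfies $\Pi v=Rv$ only when $\Pi=R$. Both theorems are proved in Appendix~\ref{app:relu}.

\subsection{Two Softmax Layers Suffice, Even with a Causal Mask}\label{sec:soft}

\begin{theorem}\label{thm:soft}
For all $k,l\ge2$ and all alphabet sizes, \ICTM{} is solved by each of the following two-layer softmax transformers of width $d+n$:
\begin{enumerate}
\item an unmasked transformer with one head per layer;
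\item a causal transformer with one head in the first layer and two in the second.
\end{enumerate}
\end{theorem}

Softmax averages over a class. This lets a block test whether the query is constant on each of its classes, and the normalization favors the coarsest partition that passes. Under a causal mask, the words of block $b$ cannot carry the answer $a_b$. They instead \textbf{vote for all earlier answers}, and the weights of the votes grow geometrically with $b$. The proof is in Appendix~\ref{app:soft}.

\subsection{Linear Attention Requires Three Layers}\label{sec:linear}

The nonlinearity of the second layer is essential to these constructions.

\begin{theorem}\label{thm:linear}
No two-layer transformer whose first layer has an entrywise activation and whose second layer is linear solves \ICTM{}, whatever its width and number of heads. Three linear layers solve \ICTM{} with at most $(k+1)l$ heads per layer and width $d+2n+l^2$.
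\end{theorem}

The logits of such a two-layer model are sums of terms that each depend on at most four tokens. The task requires five: two words of an example, two words of the query, and an answer. The proof is in Appendix~\ref{app:linear}.

\subsection{A Single Softmax Layer Needs Nearly Linearly Many Heads}\label{sec:one}

\citet{chenzou} showed that one softmax layer with a single head cannot solve \ICQA{}, and left the multi-head case open. We show that the impossibility persists until the number of heads is almost linear in $k$, and then ends. Put $\lambda(J)=J/(2\log_2(2eJ))$.

\begin{theorem}\label{thm:one}
Consider one-layer softmax transformers with $m$ heads, any width and any real weights.
\begin{enumerate}
\item Solving \ICQA{} with $k\ge2$ examples requires $m\ge\lambda(\lfloor k/2\rfloor)$. It is possible with $m=2k$ and width $d+n$.
\item Suppose that $N\ge2l$ and $w:=l-1-\lceil\log_2k\rceil\ge1$. Solving \ICTM{} requires $m\ge\lambda(\lfloor k/2\rfloor w)$. In particular, $m=\Omega(n/\log n)$ when $l\ge2\lceil\log_2k\rceil+2$.
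\end{enumerate}
\end{theorem}

In the last regime, Theorems~\ref{thm:soft} and~\ref{thm:one} show that the minimum softmax depth is exactly two for every head budget from $1$ up to a constant multiple of $n/\log n$. The proof is in Appendix~\ref{app:one}.

\section{Discussion}

With ReLU attention, contextual generalization takes no more layers or heads than retrieval or template recognition alone. Assigning one layer to each of parsing, copying and matching overestimates the depth, because one score can parse and match at once. The failure of two-layer models in the experiments of \citet{chenzou} is therefore not a limit on what those models can represent. We ran no experiments, and our theorems do not address training.

Three quantitative questions remain open. We do not know whether the single-head construction of Theorem~\ref{thm:main} can have both polynomial weights and a constant margin. Our softmax constructions are obtained by taking parameters large, and we claim no margin for them. We also do not know whether the second bound in Theorem~\ref{thm:one} is nearly tight.

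\appendix
\section*{Organization of the Appendix}

\begin{itemize}
\item Appendix~\ref{app:tools} gives a normal form for our ReLU constructions.
\item Appendix~\ref{app:local} proves the limitation behind the depth lower bounds.
\item Appendices~\ref{app:relu}--\ref{app:one} prove the results of Sections~\ref{sec:relu}--\ref{sec:one}.
\end{itemize}

\section{A Useful Transformer Construction}\label{app:tools}

Let $E_{st}=1$ if positions $s$ and $t$ hold the same word of $\cX$, and let $E_{st}=0$ otherwise. Let $\bI_\cX$ be the $d\times d$ projection onto the word coordinates, so that $E_{st}=\mathbf x_s^\top\bI_\cX\mathbf x_t$.

\begin{lemma}[Normal form]\label{lem:normal}
Let $G\in\mathbb R^{d\times d}$, $P,Y\in\mathbb R^{n\times n}$ and $\gamma\in\mathbb R$. For an input of \ICTM{}, define
\begin{gather*}
A_{st}=\delta_{st}+\sigma\big(G(x_s,x_t)+P_{st}\big),\\
y_s=\sum_{s'}Y_{ss'}A_{s'\star},\qquad
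u_s=\sum_{s'}E_{ss'}A_{s'\star},\qquad
z_t=\sum_sA_{st}(y_s-\gamma u_s).
\end{gather*}
There is a two-layer ReLU transformer of width $d+n$, with one head per layer, whose logits are
\begin{equation}\label{eq:normal}
\bo[a_b]=A_{\alpha_b\star}-\sum_tA_{\alpha_bt}\,\sigma(z_t)\qquad(b\in[k]).
\end{equation}
Answers absent from the input have logit $0$. With two heads in the second layer, the same holds with $|z_t|$ in place of $\sigma(z_t)$.
\end{lemma}

\begin{proof}
In the first layer take $\bW_{QK}=\diag(G,P)$ and $\bW_V=\bI$. Then $\bh_t^{(1)}=\sum_sA_{st}\bh_s^{(0)}$. The answers are distinct, so the $a_b$ coordinate of $\bh_t^{(1)}$ is $A_{\alpha_bt}$. The coordinates of absent answers are $0$.

In the second layer take $\bW_{QK}=\diag(-\gamma\bI_\cX,Y)$. The score of $t$ for $\star$ is
\[
\sum_{s,s'}A_{st}(Y_{ss'}-\gamma E_{ss'})A_{s'\star}=z_t.
\]
Taking $\bW_V=-\bI$ and letting $\bW_O$ read the answer coordinates gives \eqref{eq:normal}. For the last claim, use the two score matrices $\pm\bW_{QK}$, each with $\bW_V=-2\bI$.
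\end{proof}

\section{Limitation of Low-Order Logits}\label{app:local}

A function of the input has \emph{order at most $p$} if it is a sum of functions that each depend on the tokens at no more than $p$ fixed positions. This notion, and the parity argument below, go back to \citet{minsky}. The dependence argument of \citet{chenzou} concerns order one.

\begin{lemma}\label{lem:order}
Logits of order at most $4$ cannot solve \ICTM{}.
\end{lemma}

\begin{proof}
Fix any input. Call its first two blocks $B^0,B^1$ and their answers $a^0,a^1$. Draw uniform bits $\zeta_1,\zeta_2,\zeta_3$ and uniform permutations $\tau_1,\tau_2,\tau_3$ of $\cX$, all independent. Keep examples $3,\dots,k$ unchanged, and set
\[
X^1=\tau_1(B^{\zeta_1}),\quad X^2=\tau_2(B^{1-\zeta_1}),\quad X^q=\tau_3(B^{\zeta_2}),\quad (a_1,a_2)=(a^{\zeta_3},a^{1-\zeta_3}).
\]
This is a valid input, and its correct answer is $a^{\zeta_1\oplus\zeta_2\oplus\zeta_3}$. Put $\chi=(-1)^{\zeta_1+\zeta_2+\zeta_3}$. Logits that solve the task satisfy $\chi\cdot(\bo[a^0]-\bo[a^1])>0$ for every outcome.

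Let $f$ depend on at most four positions. At least one of the following holds, since otherwise $f$ would read at least $2+2+1$ positions.
\begin{enumerate}
\item It reads at most one word of $X^1$ and at most one word of $X^2$.
\item It reads at most one word of $X^q$.
\item It reads neither $\alpha_1$ nor $\alpha_2$.
\end{enumerate}
Given the three bits, the three permuted blocks are independent, and any single word of one of them is uniform on $\cX$. So in case $i$, the conditional expectation $\mathbb E[f\mid\zeta_1,\zeta_2,\zeta_3]$ does not depend on $\zeta_i$. Hence $\mathbb E[\chi f]=0$. Logits of order at most $4$ would therefore satisfy $\mathbb E[\chi\cdot(\bo[a^0]-\bo[a^1])]=0$, a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:relu}}\label{app:relu}

\subsection{Proof of Theorem~\ref{thm:main}}

We first design a penalty with one ReLU per row, and then realize it by attention. Let $\beta_i=4^{-i}$ for $i\in[l]$. Set
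\[
C_{ij}=\beta_j\quad(j<i),\qquad C_{ii}=0,\qquad C_{ij}=-\beta_j/2\quad(j>i).
\]
For equality matrices $\Pi$ and $R$, define
\[
f_i(\Pi,R)=\sum_jC_{ij}\Pi_{ij}-(R\beta)_i+2\beta_i,
\qquad
F(\Pi,R)=\sum_{i=1}^l\beta_i\,\sigma\big(f_i(\Pi,R)\big).
\]

\begin{lemma}[One ReLU per row]\label{lem:penalty}
We have $F(R,R)\le1/15$. If $\Pi\ne R$, then $F(\Pi,R)\ge F(R,R)+16^{-l}$.
\end{lemma}

\begin{proof}
Since $R_{ii}=1$, we can write $f_i=D_i+\xi_i$, where
\[
D_i=\sum_{j<i}\beta_j(\Pi_{ij}-R_{ij}),\qquad
\xi_i=\beta_i-\sum_{j>i}\beta_j\Big(R_{ij}+\tfrac12\Pi_{ij}\Big).
\]
From $\sum_{j>i}\beta_j\le\beta_i/3$ we get $0\le\xi_i\le\beta_i$. When $\Pi=R$, all $D_i$ vanish, so $F(R,R)\le\sum_i\beta_i^2\le1/15$.

In general $D_i$ is an integer multiple of $4\beta_i$. We claim that
\begin{equation}\label{eq:row}
\sigma(D_i+\xi_i)\ \ge\ \xi_i+\tfrac12D_i+\tfrac14|D_i| .
\end{equation}
If $D_i\ge0$, the left side is $D_i+\xi_i$ and the claim is clear. If $D_i<0$, the right side is $\xi_i-|D_i|/4\le\beta_i-\beta_i=0$.

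The part of $\sum_i\beta_i(\xi_i+D_i/2)$ that depends on $\Pi$ is
\[
\frac12\sum_i\sum_{j<i}\beta_i\beta_j\Pi_{ij}-\frac12\sum_i\sum_{j>i}\beta_i\beta_j\Pi_{ij},
\]
which is zero because $\Pi$ is symmetric. So $\sum_i\beta_i(\xi_i+D_i/2)$ equals its value at $\Pi=R$, namely $F(R,R)$. Summing \eqref{eq:row} with weights $\beta_i$ gives
\[
F(\Pi,R)\ \ge\ F(R,R)+\frac14\sum_i\beta_i|D_i|.
\]
If $\Pi\ne R$, the two matrices differ below the diagonal in some row $i$. The first nonzero term of $D_i$ outweighs all later terms together, so $D_i\ne0$. Thus $\beta_i|D_i|/4\ge\beta_i^2\ge16^{-l}$.
\end{proof}

\noindent\textbf{Example.} Let $l=2$. For a query of type \texttt{ab}, the value of $256F$ is $17$ on a block of type \texttt{ab} and $19$ on a block of type \texttt{aa}. For a query of type \texttt{aa}, these values are $12$ and $11$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon$ be the largest power of two with $\varepsilon\le16^{-l}/n$. We apply Lemma~\ref{lem:normal} with $G=\varepsilon\bI_\cX$ and $\gamma=1$, so that
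\[
A_{st}=\delta_{st}+\sigma(\varepsilon E_{st}+P_{st}).
\]
Every entry of $P$ not specified below is $-1$, which gives $A_{st}=\delta_{st}$. Let $\mathcal C=[k]\times[l]$ be the set of positions of context words.

\medskip\noindent\textbf{The last position.} Set $P_{(q,j),\star}=\beta_j$ for $j\in[l]$, $P_{s\star}=\varepsilon$ for $s\in\mathcal C$, and $P_{\alpha_b\star}=1$ for $b\in[k]$. The corresponding entries of $A$ have the same values, and $A_{\star\star}=1$. Hence
\begin{equation}\label{eq:u}
u_s=\sum_j\beta_jE_{s,(q,j)}+\varepsilon\sum_{s'\in\mathcal C}E_{ss'}\ \in[0,1].
\end{equation}
Let $Y$ vanish outside column $\star$, so that $y_s=Y_{s\star}$. Choose this column so that
\[
y_s=\frac2\varepsilon\ \ (s\in\mathcal C),\qquad
y_{(q,j)}=\frac{\beta_j}{\varepsilon^2},\qquad
y_{\rho_b}=-1,\ \ y_{\alpha_b}=0\ \ (b\in[k]),\qquad
y_\star=-\frac1{\varepsilon^2}-2n.
\]

\noindent\textbf{The context words.} Let $t=(b,i)\in\mathcal C$, and put $\kappa_i=(2+\beta_i)/\varepsilon^2-1-2\beta_i>0$. Column $t$ of $P$ is given by the following table. The values of $A_{st}$ follow from $|C_{ij}|\le1$.
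\begin{center}
\begin{tabular}{lll}
\toprule
source $s$ & $P_{st}$ & $A_{st}$\\
\midrule
$t$ & $1/\varepsilon-1-\varepsilon$ & $1/\varepsilon$\\
$(b,j)$, $j\ne i$ & $-\varepsilon(1-C_{ij})/2$ & $\varepsilon E_{st}(1+C_{ij})/2$\\
$(b',j)\in\mathcal C$, $b'\ne b$ & $-\varepsilon/2$ & $\varepsilon E_{st}/2$\\
$(q,j)$ & $\delta_{ij}$ & $\varepsilon E_{st}+\delta_{ij}$\\
$\rho_b$ & $\kappa_i$ & $\kappa_i$\\
$\alpha_b$ & $\beta_i$ & $\beta_i$\\
\bottomrule
\end{tabular}
\end{center}
Using the table, and then \eqref{eq:u} with $E_{tt}=1$, we obtain
\begin{align*}
\sum_sA_{st}y_s
&=\frac2{\varepsilon^2}+\sum_{s\in\mathcal C\setminus\{t\}}E_{st}+\sum_jC_{ij}\Pi^b_{ij}
+\frac1\varepsilon\sum_j\beta_jE_{(q,j),t}+\frac{\beta_i}{\varepsilon^2}-\kappa_i\\
&=\frac{u_t}{\varepsilon}+\sum_jC_{ij}\Pi^b_{ij}+2\beta_i .
\end{align*}
Next, $u_s$ vanishes unless $s$ holds a word. So $\sum_sA_{st}u_s$ equals $u_t/\varepsilon+u_{(q,i)}$ plus at most $n$ terms in $[0,\varepsilon]$. By \eqref{eq:u}, we also have $u_{(q,i)}-(R\beta)_i\in[0,\varepsilon n]$. The large term $u_t/\varepsilon$ cancels in $z_t$, leaving
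\begin{equation}\label{eq:z}
f_i(\Pi^b,R)-2\varepsilon n\ \le\ z_{(b,i)}\ \le\ f_i(\Pi^b,R).
\end{equation}

\noindent\textbf{The logits.} The targets $t$ with $A_{\alpha_bt}\ne0$ are the words of block $b$, the position $\alpha_b$, and $\star$. The last two contribute nothing to the sum in \eqref{eq:normal}, because $z_{\alpha_b}=0$ and
\[
z_\star\le\sum_sA_{s\star}y_s=\frac{\sum_j\beta_j^2}{\varepsilon^2}+2kl+y_\star\le0.
\]
Hence $\bo[a_b]=1-\sum_i\beta_i\sigma(z_{(b,i)})$. By \eqref{eq:z} and $\sum_i\beta_i\le1/3$,
\[
1-F(\Pi^b,R)\ \le\ \bo[a_b]\ \le\ 1-F(\Pi^b,R)+\tfrac23\,16^{-l}.
\]
Lemma~\ref{lem:penalty} now gives $\bo[a_c]\ge14/15$, and $\bo[a_c]-\bo[a_b]\ge16^{-l}/3$ for $b\ne c$. Absent answers have logit $0$. All weights are dyadic with $O(l+\log n)$ bits by inspection.

\medskip\noindent\textbf{One layer.} The token at $\star$ is always $r$. By \eqref{eq:layer}, the logits of a one-layer ReLU transformer therefore have order at most $1$, and Lemma~\ref{lem:order} applies.
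\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

Fix a bijection $v:\cX\to\{lN,\dots,lN+N-1\}$, and put $V=(l+1)N$. We also write $v$ for the vector with entries $v_j=v(X^q_j)$.

\begin{lemma}[The query as a test vector]\label{lem:test}
If an equality matrix $\Pi$ satisfies $\Pi v=Rv$, then $\Pi=R$.
\end{lemma}

\begin{proof}
A sum of $p\le l$ entries of $v$ lies in $[plN,(p+1)lN)$, so it determines $p$. Thus the classes of $i$ in $\Pi$ and in $R$ have the same size $p_i$. Since $(Rv)_i=p_iv_i$, we get $v_i=(\Pi v)_i/p_i$. The right side is constant on each class of $\Pi$. So each class of $\Pi$ lies in a class of $R$, and the two have equal size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Note that $K=4(l+1)^3V$. We use the two-head form of Lemma~\ref{lem:normal} with $\gamma=K^{-2}$. For $x\in\cX$ set $G(x,x)=K$ and $G(x,r)=v(x)$. For $b\in[k]$ and $i,j\in[l]$ set
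\begin{gather*}
P_{(q,j),\star}=0,\qquad P_{\alpha_b\star}=1,\qquad Y_{(b,j),(q,j)}=1/K,\\
P_{(b,j),(b,i)}=0,\qquad P_{(q,i),(b,i)}=K^2,\qquad P_{\alpha_b,(b,i)}=1.
\end{gather*}
All other entries of $G$ and $Y$ are $0$. All other entries of $P$ are $-K$, which gives $A_{st}=\delta_{st}$.

Then $A_{(q,j),\star}=v_j$. Hence $y_{(b,j)}=v_j/K$ for $b\in[k]$, and $y$ vanishes elsewhere. Also $0\le u_s\le lV$ and $u_{(q,i)}=(Rv)_i$. For a context position $t=(b,i)$,
\[
z_t=\sum_j(K\Pi^b_{ij}+\delta_{ij})\Big(\frac{v_j}K-\frac{u_{(b,j)}}{K^2}\Big)
-\big(K^2+KE_{(q,i),t}\big)\frac{(Rv)_i}{K^2}.
\]
It follows that
\[
\big|z_t-(\Pi^bv-Rv)_i\big|\le\frac VK+\frac{(Kl+1)lV}{K^2}+\frac{lV}K\le\frac{(l+1)^2V}K=\frac1{4(l+1)}.
\]
Moreover $z_{\alpha_b}=0$ and $|z_\star|=v^\top Rv/K^2\le l^2V^2/K^2\le1/16$. By \eqref{eq:normal}, the logit $\bo[a_b]$ is within $1/4+1/16<1/3$ of $1-\|\Pi^bv-Rv\|_1$. This norm is $0$ for $b=c$, and a positive integer otherwise by Lemma~\ref{lem:test}. So the correct logit is at least $2/3$, and every other logit is at most $1/3$.
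\end{proof}

\section{Proofs for Section~\ref{sec:soft}}\label{app:soft}

We treat the unmasked and causal cases together. In this appendix, fix a bijection $v:\cX\to[N]$ and put
\[
v_j=v(X^q_j),\qquad \hat v_j=\frac{v_j}{v_1+\dots+v_l},\qquad T=l^2N\ln(4l^2),\qquad M=le^T.
\]
For $b\in[q]$ and $i\in[l]$, let $S_{b,i}=\{j:\Pi^b_{ij}=1\}$ in the unmasked case, and $S_{b,i}=\{j\le i:\Pi^b_{ij}=1\}$ in the causal case. Define
\[
\Delta_{b,i}=\hat v_i-\frac1{|S_{b,i}|}\sum_{j\in S_{b,i}}\hat v_j,
\qquad
\Phi_b^\pm=\sum_{i=1}^l\frac{e^{\pm T\Delta_{b,i}}}{|S_{b,i}|}.
\]
The penalty of block $b$ is $\Psi_b=\Phi_b^+$ in the unmasked case, and $\Psi_b=(\Phi_b^++\Phi_b^-)/2$ in the causal case.

\begin{lemma}\label{lem:psi}
We have $\Psi_c=\Psi_q\in[1,l]$. For $b\in[k]\setminus\{c\}$, we have $\Psi_q+\frac12\le\Psi_b\le M$.
\end{lemma}

\begin{proof}
The bound $\Psi_b\le M$ follows from $|\Delta_{b,i}|\le1$.

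Suppose first that every class of $\Pi^b$ lies in a class of $R$. Then all $\Delta_{b,i}$ vanish, and a class of size $p$ contributes $\varphi(p)$ to $\Psi_b$. Here $\varphi(p)=1$ in the unmasked case, and $\varphi(p)=\sum_{j\le p}1/j$ in the causal case. This gives the first claim. In both cases
\[
\varphi(p)+\varphi(p')-\varphi(p+p')\ge\tfrac12 .
\]
In the causal case this holds because the left side is $\sum_{j\le p'}\big(\frac1j-\frac1{p+j}\big)\ge1-\frac1{p+1}$. If $\Pi^b\ne R$, then $R$ arises from $\Pi^b$ by at least one merge of two classes. Hence $\Psi_b\ge\Psi_q+1/2$.

Otherwise the values $v_j$ are not constant on some class of $\Pi^b$. In the unmasked case, choose $i$ in that class with $v_i$ largest. It exceeds the mean over the class by at least $1/l$. In the causal case, choose the first $i$ in the class whose value differs from that of the first member. It differs from the mean over $S_{b,i}$ by at least $1/2\ge1/l$. Since $\sum_jv_j\le lN$, in either case the index $i$ alone contributes at least $e^{T/(l^2N)}/(2l)=2l\ge\Psi_q+1/2$ to $\Psi_b$.
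\end{proof}

\begin{lemma}\label{lem:realize}
Fix a sign $\varsigma\in\{\pm1\}$ and constants $\mu_g>0$ and $\omega_{gb}\ge0$, for $g\in[k]$ and $b\in[q]$. In the causal case, assume $\omega_{gb}=0$ whenever $g\ge b$. Put
\[
L_g=\varsigma\Big(\mu_g-\sum_{b=1}^q\omega_{gb}\Psi_b\Big).
\]
Suppose that on every input $L_c>0$ and $L_c>L_g$ for all $g\ne c$. Then a transformer of the shape stated in Theorem~\ref{thm:soft} solves \ICTM{}.
\end{lemma}

\begin{proof}
The construction has three parameters $\eta,\Lambda,\Gamma>0$.

\medskip\noindent\textbf{First layer.} Use the score matrix $\diag(G,P)$. Set $G(x,x')=-\Gamma$ for distinct words $x,x'$, and $G(x,r)=\ln v(x)$ for words $x$. All other entries of $G$ are $0$. Set
\begin{align*}
P_{(b,j),(b,i)}&=0\quad(b\in[q]), & P_{\alpha_g,(b,i)}&=\ln(\eta\,\omega_{gb})\quad(\text{if }\omega_{gb}>0),\\
P_{(q,j),\star}&=0, & P_{\rho_b\rho_b}=P_{\rho_b\alpha_b}&=0\quad(b\in[k]).
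\end{align*}
All other entries of $P$ are $-\Gamma$. Take $\bW_V=-\mathbf D$, where $\mathbf D$ projects onto the answer coordinates and the positional coordinates of word positions.

Put $m_{b,i}=|S_{b,i}|+\eta\sum_g\omega_{gb}$. As $\Gamma\to\infty$, the states after this layer converge to the following.
\begin{itemize}
\item At $(b,i)$, the positional part is $\bp_{(b,i)}-m_{b,i}^{-1}\sum_{j\in S_{b,i}}\bp_{(b,j)}$, and the $a_g$ coordinate is $-\eta\,\omega_{gb}/m_{b,i}$. In the causal case, the assumption on $\omega$ makes the required answers visible.
\item At $\star$, the positional part is $\bp_\star-\sum_j\hat v_j\bp_{(q,j)}$, and all answer coordinates are $0$.
\item For $b\in[k]$, the positions $\rho_b$ and $\alpha_b$ keep their initial states, because $\mathbf D\bh^{(0)}_{\rho_b}=0$.
\end{itemize}

\noindent\textbf{Second layer.} Define heads $+$ and $-$ with $\bW_V=\bI$ and score matrices $\diag(0,Y^\pm)$, where
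\[
Y^\pm_{(b,j),(q,j)}=\mp T\quad(b\in[q]),\qquad
Y^\pm_{\alpha_g\star}=\ln(\eta\mu_g),\qquad
Y^\pm_{\rho_1\star}=\Lambda,
\]
and all other entries are $0$. Use head $+$ alone in the unmasked case, and both heads in the causal case. Let $\bW_O$ read the answer coordinates, multiplied by $\varsigma$.

In the limit $\Gamma\to\infty$, the scores for $\star$ are $\ln(\eta\mu_g)$ at $\alpha_g$, $\Lambda$ at $\rho_1$, and
\[
z^\pm_{b,i}=\pm T\Big(\hat v_i-m_{b,i}^{-1}\sum_{j\in S_{b,i}}\hat v_j\Big)
\]
at $(b,i)$. So the $a_g$ coordinate of the output of head $\pm$ is
\[
\frac{\eta}{Z^\pm}\Big(\mu_g-\sum_{b,i}\frac{\omega_{gb}\,e^{z^\pm_{b,i}}}{m_{b,i}}\Big).
\]
The normalizer $Z^\pm$ is $e^\Lambda$ plus terms that do not depend on $\Lambda$. Averaging over the heads in use, we obtain
\[
\lim_{\eta\to0}\ \lim_{\Lambda\to\infty}\ \lim_{\Gamma\to\infty}\ \frac{e^\Lambda}{\eta}\,\bo[a_g]=L_g .
\]
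Absent answers have logit $0$ for all parameter values. There are finitely many inputs, and the assumed inequalities are strict. So it suffices to choose $\eta$ small, then $\Lambda$ large, and then $\Gamma$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
In the unmasked case, take $\varsigma=1$, $\mu_g=l+1$ and $\omega_{gb}=\delta_{gb}$. Then $L_g=l+1-\Psi_g$, and Lemma~\ref{lem:psi} verifies the hypothesis of Lemma~\ref{lem:realize}.

In the causal case, let $w_b=(8M)^b$ and $\varsigma=-1$. Take
\[
\omega_{gb}=w_b\quad(g<b\le k),\qquad
\omega_{gq}=\sum_{b\le g}w_b,\qquad
\mu_g=\frac14\Big(1+\sum_{g<b\le k}w_b\Big),
\]
with all other $\omega_{gb}$ equal to $0$. Then
\[
L_g=\sum_{g<b\le k}w_b\Big(\Psi_b-\frac14\Big)+\Psi_q\sum_{b\le g}w_b-\frac14 ,
\]
which is positive by Lemma~\ref{lem:psi}. For $2\le g\le k$,
\[
L_g-L_{g-1}=w_g\Big(\Psi_q+\frac14-\Psi_g\Big).
\]
By Lemma~\ref{lem:psi}, this increment equals $w_c/4$ when $g=c$, and lies in $[-Mw_g,-w_g/4]$ otherwise. Hence $L_g<L_c$ for $g>c$. For $g<c$,
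\[
L_c-L_g\ \ge\ \frac{w_c}4-M\sum_{b<c}w_b\ \ge\ w_c\Big(\frac14-\frac{M}{8M-1}\Big)\ >\ 0 .
\]
Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\section{Proof for Section~\ref{sec:linear}}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\textbf{Lower bound.} After a layer with an entrywise activation, $\bh_t^{(1)}=\sum_s\mathbf f_{st}(x_s,x_t)$ for some vector-valued functions $\mathbf f_{st}$. The token at $\star$ is always $r$, so $\bh_\star^{(1)}$ has order at most $1$. A linear head in the second layer adds to it a multiple of
\[
\sum_{t,s,s',s''}\Big(\mathbf f_{s't}(x_{s'},x_t)^\top\bW_{QK}\,\mathbf f_{s''\star}(x_{s''},r)\Big)\,\bW_V\mathbf f_{st}(x_s,x_t).
\]
Each term depends on at most four positions, so Lemma~\ref{lem:order} applies.

\medskip\noindent\textbf{Upper bound.} Split the padding into a register of size $n$ and an $l\times l$ register $Z$. We absorb the factors $1/m$ into the value matrices.

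The first layer has one head with score $E_{st}$. Its value matrix copies $\bp_s$ into the first register. Position $t$ then holds the vector $(E_{st})_s$ in that register.

The second layer has one head for each word position $(b,i)$, with $b\in[q]$. Its score is $1$ from source $(b,i)$ to target $\alpha_b$ (to target $\star$ if $b=q$), and $0$ for all other pairs. Its value matrix copies the entries $(b,1),\dots,(b,l)$ of the first register into row $i$ of $Z$. Afterwards $Z_{\alpha_b}=\Pi^b$ and $Z_\star=R$.

The third layer has one head, whose score of $t$ for $\star$ is $2\langle Z_t,Z_\star\rangle-\sum_{i,j}(Z_t)_{ij}$. This is a bilinear form once the second term is multiplied by the target's positional coordinate $\star$. Take $\bW_V=\bI$ and read the answer coordinates. Since $\Pi^b$ has entries in $\{0,1\}$,
\[
\bo[a_b]=\|R\|_F^2-\|\Pi^b-R\|_F^2 .
\]
This is positive for $b=c$ and strictly smaller for $b\ne c$. Absent answers have logit $0$.
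\end{proof}

\section{Proofs for Section~\ref{sec:one}}\label{app:one}

We use the following theorem of \citet{warren}. If $J\ge\nu$, then $J$ real polynomials of degree at most $D\ge1$ in $\nu$ variables attain at most $(4eDJ/\nu)^\nu$ sign vectors in $\{\pm1\}^J$.

\begin{lemma}\label{lem:shatter}
Suppose that a task contains inputs $I(p,z)$, for $p\in[J]$ and $z\in\{0,1\}^J$, all ending in $r$. Suppose that the tokens in a fixed set $\mathcal U$ of positions depend only on $z$, and all other tokens depend only on $p$. Suppose also that the correct answer on $I(p,z)$ is $a^{z_p}$, for two fixed answers $a^0\ne a^1$. Then every one-layer softmax transformer that solves the task has $m\ge\lambda(J)$ heads.
\end{lemma}

\begin{proof}
The initial state at $\star$ is fixed. So the weight and the value of each source, before normalization, depend only on its position and token. Splitting the numerator and denominator of each head according to $\mathcal U$ gives
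\[
\bo[a^0]-\bo[a^1]=c_0+\sum_{i=1}^m\frac{B_{ip}+\theta_i(z)}{B'_{ip}+\theta'_i(z)} .
\]
All quantities here are scalars, and all denominators are positive. Multiplying by the denominators gives, for each $p$, a polynomial of degree at most $m$ in the $2m$ variables $\theta_i,\theta_i'$. At the point determined by $z$, its sign is $(-1)^{z_p}$. So these $J$ polynomials attain all $2^J$ sign vectors.

If $J\ge2m$, Warren's theorem gives $2^J\le(2eJ)^{2m}$, which is the claim. If $J<2m$, the claim is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For $g\le\lfloor k/2\rfloor$, we call blocks $2g-1$ and $2g$ the \emph{pair} $g$. In both lower bounds, the index $p$ selects a pair $g^*$. The two blocks of that pair receive the answers $a^0$ and $a^1$, in this order. The remaining blocks receive other distinct answers, chosen as a function of $p$.

\medskip\noindent\textbf{Lower bound for \ICQA{}.} Take $J=\lfloor k/2\rfloor$ and $p=g^*$, and fix distinct words $x^1,\dots,x^k$. Pair $g$ holds $(x^{2g-1},x^{2g})$ if $z_g=0$, and the same words in reverse order if $z_g=1$. If $k$ is odd, block $k$ holds $x^k$. The query is $x^{2g^*-1}$. The correct answer is $a^{z_p}$, and Lemma~\ref{lem:shatter} applies with $\mathcal U$ the positions of the context words.

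\medskip\noindent\textbf{Lower bound for \ICTM{}.} Put $l_0=\lceil\log_2k\rceil$, so that $l=w+1+l_0$. Since $N\ge2w+2$, we can choose distinct words $\langle j,0\rangle,\langle j,1\rangle$ for $j\in[w]$, and two further words. A \emph{tag} is a string of length $l_0$ over these last two words that begins with the first of them. There are $2^{l_0-1}\ge\lceil k/2\rceil$ tags, and their equality matrices are distinct.

Index the bits of $z$ by $(g,j)\in[\lfloor k/2\rfloor]\times[w]$. For $p=(g^*,j^*)$, set
\begin{align*}
X^{2g-1}&=\big(\langle j,z_{g,j}\rangle\big)_{j\in[w]},\ \langle j^*,0\rangle,\ \mathrm{tag}_g,\\
X^{2g}&=\big(\langle j,1-z_{g,j}\rangle\big)_{j\in[w]},\ \langle j^*,0\rangle,\ \mathrm{tag}_g,\\
X^{q}&=\big(\langle j,0\rangle\big)_{j\in[w]},\ \langle j^*,0\rangle,\ \mathrm{tag}_{g^*}.
\end{align*}
If $k$ is odd, block $k$ is formed like the query, but with $\mathrm{tag}_{\lceil k/2\rceil}$.

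Blocks with different tags have different templates. Outside the tag, the only possible repetition within a block is between its words $j^*$ and $w+1$. This repetition occurs in exactly one block of each pair, so the context templates are distinct. It also occurs in the query, which therefore matches block $2g^*-1$ if $z_p=0$ and block $2g^*$ if $z_p=1$. Lemma~\ref{lem:shatter} applies with $J=\lfloor k/2\rfloor w$, where $\mathcal U$ consists of the first $w$ positions of each context block. If $l\ge2l_0+2$, then $J\ge kl/6\ge n/18$.

\medskip\noindent\textbf{Upper bound for \ICQA{}.} Fix a bijection $v:\cX\to[N]$, and write $v_b=v(X^b)$ for $b\in[q]$. Every head has a score matrix $\diag(G,P)$, with $G(x,r)=\ln v(x)$ for words $x$ and $G=0$ elsewhere. Each $b\in[k]$ gets two heads:
\begin{itemize}
\item one with $P_{\alpha_b\star}=P_{(b,1),\star}=P_{(q,1),\star}=0$ and $\bW_V=2m\bI$;
\item one with $P_{\alpha_b\star}=0$, $P_{(b,1),\star}=\ln2$ and $\bW_V=-m\bI$.
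\end{itemize}
Here $m=2k$, and all other entries of $P$ are $-\Gamma$. Reading the answer coordinates and letting $\Gamma\to\infty$ gives
\[
\bo[a_b]\ \longrightarrow\ \frac2{1+v_b+v_q}-\frac1{1+2v_b}\ \le\ \frac1{1+2v_q}.
\]
The inequality follows from the strict convexity of $x\mapsto1/(1+2x)$, and equality holds exactly when $v_b=v_q$, that is, when $b=c$. The right side is positive, and absent answers have logit $0$. Since there are finitely many inputs, a sufficiently large $\Gamma$ solves the task.
\end{proof}

\end{document}
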